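# Tight Bounds for Enumerating Optimal Kemeny Aggregations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far fixed parameter tractable (FPT) algorithms that list all optimal Kemeny aggregations of $m$ total orders can be improved in terms of $k_t$, the optimum total $\tau$-distance. Simjour gave an $O^*(36^{k_t/m})$-time algorithm, and Nishimura and Simjour improved it to $O^*(4^{k_t/m})$, which is optimal for even $m$. We prove that for every odd $m\ge3$ there are at most $3^{k_t/\lceil 4m/3\rceil}\le 2.280^{k_t/m}$ optimal aggregations, and that this number is attained whenever the exponent is an integer. More generally, for $m\ge3$, $m\ne4$, an instance with $\ell$ tied pairs of candidates has at most $2^{\ell}\,3^{(k_t-\ell m/2)/\lceil 4m/3\rceil}$ optimal aggregations. We characterize the instances that attain this bound, and show that the optimal aggregations can be listed in time within a polynomial factor of it. For $m=4$, the tight bound on their number is $2^\ell$.

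## 1 Introduction

A group that merges the rankings of its members may find that several rankings represent it equally well. It is then useful to see all of them before choosing one. In the Kemeny aggregation problem, we are given $m$ total orders, called votes, on $n$ candidates. An optimal aggregation is a total order whose number $k_t$ of pairwise disagreements with the votes is as small as possible.

Finding one is NP-hard [1], even for four votes [6] and, as recently shown, for three [10, 13]. Betzler et al. [3] gave FPT algorithms for $k_t$ and for the average and maximum distance between votes, $k_{avg}$ and $k_{max}$. Simjour [15] improved their running times and introduced the parameter $k_t/m$. These algorithms for finding a single solution were later superseded by subexponential ones [7, 9].

Simjour also showed how to list all optimal aggregations in $O^*(36^{k_t/m})$ time. Nishimura and Simjour [12] reduced this to $O^*(4^{k_t/m})$. They proved a tight bound of $4^{k_t/m}$ on the number of locally optimal aggregations, those that no swap of adjacent candidates improves. Later, De et al. [5] studied the task of listing a prescribed number of solutions. For even $m$, the bound $4^{k_t/m}$ is attained by the optimal aggregations of an instance made of independent tied pairs. An odd number of votes cannot produce a tie, and to our knowledge the right bound was not known for any odd $m\ge3$.

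**Our results.** For $m\ge3$, $m\ne4$, we prove that an instance with $\ell$ ties has at most
$$2^{\ell}\cdot 3^{(k_t-\ell m/2)/\lceil 4m/3\rceil}$$
optimal aggregations. Equality holds exactly for concatenations of single candidates, tied pairs and certain Condorcet triples. The statement is analogous to Moon and Moser's theorem on maximal cliques [11]. As there, the extremal examples are simple, and the work lies in showing that nothing does better. For $m=4$ we prove the tight bound $2^\ell$.

It follows that for every odd $m\ge 3$ the optimal aggregations can be listed in $O^*(3^{k_t/\lceil 4m/3\rceil})$ time, and that no smaller base is possible. The lower bound needs no complexity assumption. We also show that counting locally optimal aggregations cannot give this result.

For $k_{avg}$ and $k_{max}$ we obtain the optimal base when $m$ is even or divisible by three. For the other values of $m$ a small gap remains, which vanishes as $m$ grows. Figure 1 summarizes the results for odd $m$.

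| $m$ | Optimal base for $k_t$ | Optimal base for $k_{avg}$, $k_{max}$ | Base for $k_t$ from [12] | Base for $k_{avg}$, $k_{max}$ from [12] |
|---|---|---|---|---|
| 3 | 1.317 | 1.733 | 1.588 | 2.520 |
| 5 | 1.170 | between 1.841 and 1.874 | 1.320 | 3.032 |
| 7 | 1.117 | between 1.898 and 1.934 | 1.220 | 3.282 |
| 9 | 1.096 | 2.081 | 1.167 | 3.429 |
| odd $m$ | $3^{1/\lceil 4m/3\rceil}$ | tends to $3^{3/4}<2.280$ | $4^{1/m}$ | tends to 4 |

*Figure 1: Rounded bases of the exponential term in the time needed to list all optimal aggregations. The last two columns are those implied by the bound $4^{k_t/m}$.*

Section 2 collects notation and basic inequalities, and Section 3 proves the bounds.

## 2 Preliminaries

An instance $\mathcal I$ is a multi-set of $m\ge3$ total orders on a set $U$ of $n$ candidates. For $A\subseteq U$, we write $\mathcal I-A$ for the instance obtained by deleting $A$ from every vote. The $O^*$ notation hides factors polynomial in $n$ and $m$.

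**Definition 1.** The distance $\tau(\sigma,\pi)$ is the number of pairs that the total orders $\sigma$ and $\pi$ order differently, and $\tau(\sigma,\mathcal I)=\sum_{\pi\in\mathcal I}\tau(\sigma,\pi)$. The minimum of $\tau(\sigma,\mathcal I)$ is $k_t$, and $OPT(\mathcal I)$ is the set of total orders attaining it. The average and the maximum of the $\binom m2$ distances between votes are $k_{avg}$ and $k_{max}$.

**Observation 1.** [15] $k_t\le(m-1)k_{avg}\le(m-1)k_{max}$.

Indeed, $(m-1)k_{avg}$ is the average of $\tau(\pi,\mathcal I)$ over the votes $\pi$.

**Definition 2.** For distinct $x,y\in U$, $w(x,y)$ is the fraction of votes that order $x$ before $y$. We say that $x$ *beats* $y$ if $w(x,y)>1/2$, and that $\{x,y\}$ is a *tie* if $w(x,y)=1/2$. The number of ties is $\ell$.

Since votes are transitive,
$$w(x,y)+w(y,z)\le 1+w(x,z).\tag{1}$$
We put $c(x)=\sum_{y\ne x}w(y,x)$. For $A\subseteq U$, we put $c(A)=\sum_{x\in A}c(x)$ and $\delta(A)=\sum_{y\notin A,\,x\in A}w(y,x)$. Thus $c(A)=\binom{|A|}2+\delta(A)$.

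**Definition 3.** A *prefix* is a non-empty sequence of candidates with which some optimal aggregation begins. A candidate $x$ is a *winner* if $x$ is a prefix, and $y$ is a *follower* of $x$ if $xy$ is a prefix. The set of winners is $W$, and $r=|W|$.

**Definition 4.** We use $pred(x)$ for the set of candidates that precede $x$ in at least one optimal aggregation, and $q(x)$ for its size. We use $p(x)$ for the largest number of candidates that precede $x$ in a single optimal aggregation.

Every winner other than $x$ lies in $pred(x)$, so $q(x)\ge r-1$.

The *cost* of a prefix $P=x_1\cdots x_j$ is
$$cost(P)=\sum_{i\le j}\ \sum_{y\notin\{x_1,\dots,x_i\}}w(y,x_i).$$
In particular, $cost(x)=c(x)$ and
$$cost(xy)=c(x)+c(y)-w(x,y)=\delta(\{x,y\})+w(y,x).\tag{2}$$
Rearranging consecutive candidates affects only the pairs among them. This gives the following.

**Observation 2.** *Every segment of consecutive candidates in an optimal aggregation is optimal for the votes restricted to those candidates. The optimal aggregations that begin with a prefix $P$ are the orders $P\sigma$ with $\sigma\in OPT(\mathcal I-P)$, and $k_t(\mathcal I)=m\cdot cost(P)+k_t(\mathcal I-P)$.*

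Let $inv_\sigma(A)$ be the number of pairs $(y,x)$ such that $y\notin A$, $x\in A$ and $\sigma$ orders $y$ before $x$. The next lemma is a standard exchange argument for median orders; see [4] for background.

**Lemma 1.** *For $\sigma\in OPT(\mathcal I)$ and $A\subseteq U$, the sum of $w(y,x)$ over the pairs counted by $inv_\sigma(A)$ is at least $inv_\sigma(A)/2$. Hence $\delta(A)\ge inv_\sigma(A)/2$.*

*Proof.* Move $A$ to the front of $\sigma$, keeping the orders within $A$ and within $U-A$. This reverses exactly the counted pairs. It changes $\tau(\sigma,\mathcal I)/m$ by $\sum(2w(y,x)-1)$, which cannot be negative. ∎

**Corollary 1.**

(a) *If $x$ immediately precedes $y$ in an optimal aggregation, then $w(x,y)\ge1/2$.*

(b) *$c(x)\ge p(x)/2$ for every $x$.*

(c) *If some winner is not in $A$, then $\delta(A)\ge|A|/2$ and $c(A)\ge|A|^2/2$.*

(d) *If some follower is not a winner, then $c(W)\ge(r^2-1)/2$.*

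*Proof.* For (a), apply Lemma 1 to the segment $xy$. For (b), take $A=\{x\}$. For (c), let $\sigma$ begin with a winner outside $A$. For (d), an optimal aggregation whose second candidate is not a winner has $inv_\sigma(W)\ge r-1$. ∎

The following lemma is a local form of a theorem of Phung and Hamel [14, Theorem 3].

**Lemma 2.** *If $y\in pred(x)$, then $w(y,x)\ge1/(p(x)+1)$.*

*Proof.* Some optimal aggregation has a segment $yZx$, where $d=|Z|+1\le p(x)$. Apply Lemma 1 to this segment, once with $A=\{x\}$ and once with $A=Z\cup\{x\}$. Adding the two inequalities and using (1) gives
$$d\le 2w(y,x)+\sum_{z\in Z}\big(w(y,z)+w(z,x)\big)\le 2w(y,x)+(d-1)(1+w(y,x)).$$
Thus $(d+1)\,w(y,x)\ge1$. ∎

## 3 Parameterized bounds

### 3.1 Parameters $k_t$ and $k_t/m$

We assume $m\ne4$ until Theorem 2. Let $a=\lceil m/3\rceil$ and $\theta=a/m$. Then
$$m(1+\theta)=\lceil4m/3\rceil,\qquad 1/3\le\theta\le3/7,\qquad \theta<1/3+1/m.$$
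We start with the examples.

**Definition 5.** A *block* is an instance of one of three kinds: a single candidate; two candidates that form a tie; or a *Condorcet block*, which has three candidates $x,y,z$ with $w(y,x)=w(z,y)=w(x,z)=\theta$. An instance is a *chain* if $U$ has a partition $U_1,U_2,\dots$ such that each $U_i$ induces a block and every vote orders $U_i$ before $U_j$ for $i<j$.

**Lemma 3.** *Condorcet blocks exist. A chain with $\ell$ tied blocks and $s$ Condorcet blocks has $k_t=\ell m/2+s\lceil4m/3\rceil$ and exactly $2^\ell3^s$ optimal aggregations.*

*Proof.* Write $m=3a-j$, so that $0\le j\le\min\{2,a\}$. Take $a$ votes $xyz$, $a-j$ votes $yzx$, $a-j$ votes $zxy$, and $j$ votes $zyx$. This is a Condorcet block.

In any Condorcet block, the three rotations of $xyz$ are at distance $m+a$ from the votes. The other three orders are at distance $2m-a>m+a$. In a tied block, both orders are at distance $m/2$. An order of a chain is optimal exactly when it is optimal within each block and agrees with the votes between blocks. ∎

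Our main theorem says that chains are the worst instances.

**Theorem 1.** *For $m\ge3$, $m\ne4$,*
$$|OPT(\mathcal I)|\le2^{\ell}\cdot3^{(k_t-\ell m/2)/\lceil4m/3\rceil},$$
*with equality if and only if $\mathcal I$ is a chain.*

The idea is to branch on the first one or two candidates of an optimal aggregation, and to show that when there are many branches, they are expensive. Let $\beta=\min\{1+2\theta,\,7/4\}$, so that $5/3\le\beta\le7/4$.

**Lemma 4.**

(a) *If $q(x)$ is at least $1,2,3,4,5,6$, then $\sum_{y\in pred(x)}w(y,x)$, and hence $c(x)$, is at least*
$$1/2,\quad 1,\quad 1+\theta,\quad \beta,\quad 2,\quad 9/4,$$
*respectively.*

(b) *If $r\ge3$, then $cost(xy)\ge c(x)+\theta$ for every prefix $xy$.*

*Proof.* (a) Write $p=p(x)$ and $q=q(x)\ge p$. Take an optimal aggregation in which $x$ has $p$ predecessors. By Lemma 1, they contribute at least $p/2$ to the sum. By Lemma 2, each other member of $pred(x)$ contributes at least $1/(p+1)$. For $p=2$ it contributes at least $\theta$, because $w$ takes values that are multiples of $1/m$. For $p=1,2,3,4$, the sum is therefore at least
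$$q/2,\qquad 1+(q-2)\theta,\qquad 3/2+(q-3)/4,\qquad 2+(q-4)/5,$$
respectively. For $p\ge5$ it is at least $5/2$. The claims follow by taking the minimum over $p\le q$.

(b) Take a winner $z\notin\{x,y\}$. If $p(y)\le2$, then $c(y)-w(x,y)\ge w(z,y)\ge\theta$. Otherwise, $c(y)-w(x,y)\ge3/2-1>\theta$. Now use (2). ∎

To measure a branch, we use
$$g(v)=3^{-v/(1+\theta)}\qquad\text{and}\qquad\rho=\frac1{2g(1/2)}\le\frac{3^{3/8}}2<0.755<3^{-1/4}.$$

**Definition 6.** The *weight* of a prefix $P$ is $g(cost(P))\,\rho^{\,j}$, where $j$ is the number of ties with at least one candidate in $P$. A *cover* is a set of prefixes such that every optimal aggregation begins with exactly one of them. Its weight is the sum of their weights.

One cover is $W$. Another is the *standard cover* $\{P_x:x\in W\}$, where $P_x=xy$ if $y$ is the only follower of $x$, and $P_x=x$ otherwise. The weight of $P_x$ is at most that of $x$.

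Since $\theta\le3/7$, we have $g(v)\le3^{-0.7v}$ for $v\ge0$. This gives the following upper bounds.

| $v$ | 1/8 | 1/2 | 1 | 3/2 | 5/3 | 2 | 9/4 | 18/7 | 3 | 7/2 | 4 | 9/2 | 6 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $g(v)\le$ | .9084 | .6808 | .4635 | .3156 | .2776 | .2148 | .1773 | .1385 | .0996 | .0678 | .0462 | .0315 | .0100 |

Using $\theta\ge1/3$ as well, we get
$$g(1+\theta)=\tfrac13,\quad g(1+2\theta)\le3^{-5/4}<.2533,\quad g(\beta)<.2604,\quad g(2\beta-1)\le3^{-7/4}<.1463.$$

**Lemma 5.** *If $1\le r\le3$, there is a cover of weight at most one. Its weight is less than one unless $W$ induces a block and $\delta(W)=0$.*

*Proof.* **One winner.** The cover $W=\{x\}$ has weight at most $g(c(x))\le1$. Equality requires $c(x)=0$.

**Two winners.** Let $W=\{x,y\}$. Both $c(x)$ and $c(y)$ are at least $1/2$. If $W$ is a tie, each winner has weight at most $\rho g(1/2)=1/2$. Equality for both requires $c(W)=1$, that is, $\delta(W)=0$.

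Otherwise, say $y$ beats $x$. Then $y$ is not a follower of $x$, so $p(y)\ge2$ and $c(y)\ge1$. If $x$ has only one follower $z$, then $cost(xz)\ge\delta(\{x,z\})\ge1$ by Corollary 1(c). The cover $\{xz,y\}$ then has weight at most $2g(1)<1$.

If $x$ has distinct followers $z$ and $z'$, we claim that $c(y)\ge3/2$. This is clear if $p(y)\ge3$. Otherwise, $xzy$ and $xz'y$ are prefixes, so $w(x,y)+w(z,y)\ge1$ and $w(z',y)\ge1/2$. Hence $W$ has weight at most $g(1/2)+g(3/2)\le.9964$.

**Three winners.** Let $W=\{x,y,z\}$. Each winner has cost at least $1$. We use the standard cover. Call a winner *regular* if it has only one follower, or has $q\ge3$, or belongs to a tie.

If $x$ is regular for one of the first two reasons, then $cost(P_x)\ge1+\theta$ by Lemma 4, so $P_x$ has weight at most $1/3$. If $x$ belongs to a tie, the weight is strictly less than $1/3$:

- If $c(x)>1$, then $c(x)\ge1+1/m>1+\theta-1/3$. The weight is less than $\rho\cdot3^{1/4}/3<1/3$.
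- If $c(x)=1$, then Lemma 4(a) gives $pred(x)=\{y,z\}$ and $w(y,x)+w(z,x)=1$. Thus $w(u,x)=0$ for every other $u$. So $x$ is tied with one of $y,z$, and hence with both. The weight is at most $\rho^2g(1)<1/3$.

Suppose that all three winners are regular. Then the cover has weight at most one. If the weight equals one, no winner belongs to a tie and each prefix in the cover costs $1+\theta<3/2$. By Corollary 1(b), the winners then occupy the first three places of every optimal aggregation. Each winner beats its followers, so we may assume that $x$ beats $y$, $y$ beats $z$ and $z$ beats $x$. The cover is then $\{xy,yz,zx\}$. Lemma 4(b) forces $c(x)=c(y)=c(z)=1$, so $\delta(W)=0$. Now $1+\theta=cost(xy)=1+w(z,y)$, and similarly for the other two pairs. Thus $W$ induces a Condorcet block.

Suppose instead that $x$ is not regular. Then $pred(x)=\{y,z\}$. One of $y,z$ immediately precedes $x$ in some optimal aggregation. It therefore beats $x$ and is not a follower of $x$. As $x$ has at least two followers, it has a follower $u\notin W$. Hence $q(y),q(z)\ge3$, and $c(y),c(z)\ge1+\theta$.

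If $\{y,z\}$ is a tie, or if $y$ and $z$ each have only one follower, the cover has weight at most
$$g(1)+2\max\{\rho/3,\ g(1+2\theta)\}\le.9701.$$

In the remaining case $W$ contains no tie, and we may assume that $y$ has at least two followers. Since $pred(x)=\{y,z\}$, all followers of $y$ and $z$ are winners. So $y$ beats both $x$ and $z$, and the only follower of $z$ is $x$. An optimal aggregation that begins with $zx$ cannot continue with $y$. Thus $p(y)\ge3$ and $c(y)\ge3/2$.

We also have $c(z)\ge3/2$. Indeed, either $p(z)\ge3$, or $xuz$ is a prefix, in which case $w(x,z)+w(u,z)\ge1$ while $w(y,z)\ge1/2$. Therefore $cost(zx)\ge c(z)+w(y,x)\ge2$. The cover has weight at most $g(1)+g(3/2)+g(2)\le.9939$. ∎

The proof of the next lemma is in the appendix.

**Lemma 6.** *If $r\ge4$, there is a cover of weight less than one.*

*Proof of Theorem 1.* Let $F(\mathcal I)=|OPT(\mathcal I)|\,g(k_t/m)\,\rho^\ell$. The theorem states that $F(\mathcal I)\le1$, with equality exactly for chains. Chains give equality by Lemma 3.

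We use induction on $n$. The instance with no candidates is the empty chain and has $F=1$. For $n\ge1$, take the cover $\mathcal C$ of Lemma 5 or Lemma 6. By Observation 2,
$$F(\mathcal I)=\sum_{P\in\mathcal C}weight(P)\,F(\mathcal I-P)\le weight(\mathcal C)\le1.$$
If $F(\mathcal I)=1$, then $W$ induces a block that every vote places first. In that case $F(\mathcal I-W)=F(\mathcal I)=1$. By induction $\mathcal I-W$ is a chain, and so is $\mathcal I$. ∎

**Corollary 2.** *For odd $m\ge3$, $|OPT(\mathcal I)|\le3^{k_t/\lceil4m/3\rceil}\le2.280^{k_t/m}$. The first bound is attained for every value of $k_t$ that is a multiple of $\lceil4m/3\rceil$.*

Four votes cannot form a Condorcet cycle on three candidates, and here ties account for all optimal aggregations. The proof uses the rearrangement behind the 3/4-majority rule of Betzler et al. [2].

**Theorem 2.** *For $m=4$, $|OPT(\mathcal I)|\le2^\ell$. A chain of $\ell$ tied blocks attains this bound.*

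*Proof.* Suppose that distinct $\sigma,\sigma'\in OPT(\mathcal I)$ order every tie in the same way. After deleting their common initial segment, we may assume that they begin with distinct candidates $x$ and $y$, respectively.

No predecessor of $x$ in $\sigma'$ is tied with $x$. Split these predecessors into the set $Z^-$ of those that beat $x$ and the set $Z^+$ of those that $x$ beats. By (1), $w(u,v)\ge3/4+3/4-1=1/2$ for $u\in Z^-$ and $v\in Z^+$.

Rearrange the beginning of $\sigma'$ as $Z^-,x,Z^+$, keeping the order within each set. Pairs between $Z^-$ and $Z^+$ do not become more expensive, and pairs between $x$ and $Z^+$ become cheaper. Thus $Z^+$ is empty, and $y$ beats $x$. By symmetry $x$ beats $y$, a contradiction. So an optimal aggregation is determined by how it orders the ties. In a chain of tied blocks, all $2^\ell$ choices occur. ∎

Since $k_t\ge\ell m/2$, Theorems 1 and 2 recover the bound $|OPT(\mathcal I)|\le4^{k_t/m}$ of [12]. Unlike that bound, Corollary 2 does not extend to locally optimal aggregations.

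**Observation 3.** *For every odd $m\ge3$, there are instances with arbitrarily large $k_t$ and at least $\frac12\cdot4^{k_t/(m+1)}$ locally optimal aggregations.*

*Proof.* Take $(m-1)/2$ votes $1,2,\dots,n$, another $(m-1)/2$ votes $2,\dots,n,1$, and one vote $n,1,\dots,n-1$. Then $n-1\le k_t\le(n-1)(m+1)/2$. Candidate $i$ beats $j$ whenever $i<j$, except that $n$ beats $1$. For any $A\subseteq\{2,\dots,n-1\}$, list $A$ increasingly, then $n$, then $1$, then the rest increasingly. In each of these $2^{n-2}$ orders, every candidate beats the next. ∎

### 3.2 Parameters $k_{avg}$ and $k_{max}$

In this section, we spread the disagreements in a chain evenly over the votes, so that $k_{max}=k_{avg}$.

**Theorem 3.** *Let $\kappa$ be either $k_{avg}$ or $k_{max}$.*

(a) *For odd $m\ge3$ and $a=\lceil m/3\rceil$, every instance has at most $3^{\frac{m-1}{m+a}\kappa}$ optimal aggregations, and there are instances with arbitrarily large $\kappa$ that have $3^{\frac{m(m-1)}{6a(m-a)}\kappa}$. The two coefficients of $\kappa$ are equal when $3$ divides $m$, and both tend to $3/4$.*

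(b) *For even $m\ge4$, every instance has at most $4^{\frac{m-1}m\kappa}$ optimal aggregations, and this is attained for arbitrarily large $\kappa$.*

*Proof.* The upper bounds follow from Section 3.1 and Observation 1.

For (a), take a chain of $s$ copies of a Condorcet block, where $m!$ divides $s$. There are $m!$ ways to assign the $m$ orders of a block to the $m$ votes; use each equally often. Then all pairs of votes are at the same distance. Each block contributes $3a(m-a)$ to the sum of these distances. Hence $\kappa=6a(m-a)s/(m(m-1))$, while $|OPT(\mathcal I)|=3^s$.

For (b), use tied blocks in the same way. Each contributes $m^2/4$, so $\kappa=ms/(2(m-1))$, while $|OPT(\mathcal I)|=2^s$. ∎

### 3.3 Enumerating Optimal Aggregations

Known techniques turn the counting bounds into running times. Subexponential dynamic programs for Kemeny aggregation appear in [7, 9]. For completeness, Algorithm 1 gives a short version that counts its states by integer partitions, an idea of Fomin and Pilipczuk [8].

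> **Algorithm 1: ListAggregations**
>
> **Require:** $\mathcal I$
>
> 1. $\pi\leftarrow$ a vote minimizing $\tau(\pi,\mathcal I)$; $D\leftarrow\lfloor2\tau(\pi,\mathcal I)/m\rfloor$.
> 2. Starting from $\emptyset$, build a directed graph on subsets of $U$ by breadth-first search. It has an edge from $A$ to $A\cup\{x\}$ whenever $x\notin A$ and $inv_\pi(A\cup\{x\})\le D$.
> 3. Give this edge the label $x$ and the length $\sum_{y\notin A\cup\{x\}}w(y,x)$.
> 4. Delete the edges that lie on no shortest path from $\emptyset$ to $U$.
> 5. **return** the label sequences of all remaining paths from $\emptyset$ to $U$.

**Theorem 4.** *For $m\ge3$, $m\ne4$, ListAggregations returns $OPT(\mathcal I)$ in time*
$$O^*\big(2^\ell\cdot3^{(k_t-\ell m/2)/\lceil4m/3\rceil}\big).$$
*For any fixed odd $m\ge3$ and any $\alpha<3^{1/\lceil4m/3\rceil}$, no algorithm lists $OPT(\mathcal I)$ in time $O^*(\alpha^{k_t})$.*

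*Proof.* Let $\sigma\in OPT(\mathcal I)$. By the triangle inequality,
$$m\,\tau(\sigma,\pi)\le\tau(\sigma,\mathcal I)+\tau(\pi,\mathcal I)\le2\tau(\pi,\mathcal I).$$
Every initial segment $A$ of $\sigma$ therefore has $inv_\pi(A)\le\tau(\sigma,\pi)\le D$, so $\sigma$ labels a path from $\emptyset$ to $U$. A path labeled $\sigma'$ has length $\tau(\sigma',\mathcal I)/m$. Hence the output is $OPT(\mathcal I)$.

Averaging $\tau(\pi',\mathcal I)\le m\,\tau(\pi',\sigma)+k_t$ over the votes $\pi'$ gives $\tau(\pi,\mathcal I)\le2k_t$. Thus $D\le4k_t/m$.

For a set $A$, record for each member the number of non-members that precede it in $\pi$. This non-decreasing sequence determines $A$, and its sum is $inv_\pi(A)$. So $A$ is determined by its size and a partition of $inv_\pi(A)$. An integer $i$ has $2^{O(\sqrt i)}$ partitions, so the graph has $(n+1)2^{O(\sqrt D)}$ vertices.

After line 4, a depth-first traversal spends polynomial time per output. The total time is $O^*(2^{O(\sqrt{k_t/m})}+|OPT(\mathcal I)|)$. The bound of Theorem 1 is at least $2^{k_t/m}$, so it dominates both terms up to a constant factor.

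For the lower bound, a chain of $s$ Condorcet blocks has $3s$ candidates, $k_t=s\lceil4m/3\rceil$, and $3^s$ optimal aggregations to output. ∎

The same argument turns the upper and lower bounds of Theorem 3 into upper and lower bounds on the running time.

## Appendix

To prove Lemma 6, we need the standard majorization inequality. We say that numbers $c_1\le\dots\le c_h$ *dominate* $(b_1,\dots,b_h)$ if $c_1+\dots+c_j\ge b_1+\dots+b_j$ for every $j$.

**Lemma 7.** *If $c_1\le\dots\le c_h$ dominate $(b_1,\dots,b_h)$, then $\sum g(c_i)\le\sum g(b_i)$.*

*Proof.* The numbers $\gamma_i=-g'(c_i)$ are positive and non-increasing. By convexity, $\sum(g(b_i)-g(c_i))\ge\sum\gamma_i(c_i-b_i)$. Summation by parts shows that the right side is non-negative. ∎

**Proof of Lemma 6.** The cover $W$ has weight at most $S=\sum_{x\in W}g(c(x))$, so we are done whenever $S<1$.

We also use the *pair cover*, which consists of all prefixes of length two. A pair $e$ of candidates is *used* if some ordering of it is a prefix, and its weight is the total weight of such prefixes. A tie *crosses* $e$ if it shares exactly one candidate with $e$. Suppose that $j$ ties cross a used pair $e$. By (2) and the identity $2\rho g(1/2)=1$,
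$$weight(e)\le\begin{cases}\rho^{\,j}\,g(\delta(e))&\text{if $e$ is a tie,}\\ \rho^{\,j}\,g(\delta(e)+w(y,x))&\text{if $e$ is not a tie and $xy$ is its prefix.}\end{cases}\tag{3}$$
In the second case the prefix is unique, by Corollary 1(a).

**Four winners.** By Lemma 4(a), every winner has cost at least $1+\theta$.

Suppose that a winner $x$ has a follower outside $W$. The other three winners then have $q\ge4$, and so cost at least $\beta$. By Corollary 1(d), $c(W)\ge15/2$. The sorted costs thus dominate $(1+\theta,\ \beta,\ \beta,\ 13/2-\theta-2\beta)$. The last entry is at least $18/7$, so
$$S\le1/3+2(.2604)+.1385<.993.$$

Now suppose that all followers are winners. The six pairs in $W$ form three *couples* of complementary pairs. We first bound the weight of a couple, ignoring the factors $\rho^{\,j}$.

- If both pairs are used, then each has $\delta\ge2$, by Lemma 1 applied to an aggregation that begins with the other pair. So each has weight at most $g(2)\le.2148$. Moreover, each of their prefixes $xy$ has $cost(xy)\ge9/4$. This follows from (2) and Lemma 2 if $p(x)\le3$, and from Corollary 1(b) and Lemma 4(b) if $p(x)\ge4$. So a pair that is not a tie has weight at most $.1773$.
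- If only one pair is used, its prefixes cost at least $1+2\theta$, by Lemma 4(b). Its weight is at most $.2533$ if it is not a tie, and at most $2\rho(.2533)<.383$ if it is.

Thus every couple has weight at most $.4296$, and at most $.3546$ if it contains no tie.

A tie in one couple crosses all pairs of the other two. If exactly one couple contains a tie, the pair cover has weight at most $.4296+2\rho(.3546)<.966$. If at least two do, it has weight at most $3\rho(.4296)<.974$. If none does and some pair is unused, it has weight at most $.2533+2(.3546)<.963$.

It remains to consider the case where $W$ contains no tie and all six pairs are used. Here we take the standard cover. There are exactly six prefixes of length two, so at most two winners have more than one follower.

Let $x$ be such a winner. It beats at least two other winners. The three prefixes of length two within $W-\{x\}$ have at least two different second candidates. So one of them, say $yz$, ends with a candidate that $x$ beats. An optimal aggregation that begins with $yz$ cannot continue with $x$. Hence $p(x)\ge3$ and $c(x)\ge3/2$.

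Each of the remaining winners contributes a prefix of cost at least $9/4$. The weight is at most $2(.3156)+2(.1773)<.986$.

**Five winners.** Every winner has cost at least $\beta\ge5/3$. By Corollary 1(c), any four have total cost at least $8$. If $c(W)\ge12$, the sorted costs dominate $(5/3,5/3,5/3,3,4)$, and
$$S\le3(.2776)+.0996+.0462<.979.$$

Suppose that $c(W)<12$. By Corollary 1(d), all followers are winners. Each winner $x$ has $c(x)<4$, so $p(x)\le7$. By Lemma 2, $w(y,x)\ge1/8$ for all distinct $x,y\in W$.

Identify $W$ with $\mathbb Z_5$, and split its ten pairs into the five couples
$$\big\{\{i-1,i+1\},\ \{i-2,i+2\}\big\},\qquad i\in\mathbb Z_5.$$
For a couple $\{e,f\}$, we have $\delta(e),\delta(f)\ge2\beta-1$ and $\delta(e)+\delta(f)=c(e\cup f)-2\ge6$. By Lemma 7,
$$g(\delta(e))+g(\delta(f))\le g(2\beta-1)+g(7-2\beta)\le.1463+.0678=.2141.$$

If $W$ contains no tie, (3) bounds the weight of the pair cover by $5(.2141)\,g(1/8)<.973$. If $W$ contains a tie $\{u,v\}$, then three couples involve both $u$ and $v$. Only one of them has $\{u,v\}$ as a pair, so the tie crosses both pairs of the other two. The weight is then at most $(3+2\rho)(.2141)<.966$.

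**Six winners.** Every winner has cost at least $2$, and any five have total cost at least $25/2$. If some winner has cost at least $3$, the other five sorted costs dominate $(2,2,2,2,9/2)$, and
$$S\le.0996+4(.2148)+.0315<.991.$$
Otherwise all costs lie in $[2,3]$, where convexity gives $g(v)\le(3-v)g(2)+(v-2)g(3)$. Since $c(W)\ge\binom62=15$, we get $S\le3g(2)+3g(3)<.944$.

**Seven or more winners.** Every winner has cost at least $9/4$, and any $j$ winners have total cost at least $\binom j2$. The sorted costs therefore dominate
$$(9/4,\ 9/4,\ 9/4,\ 9/4,\ 9/4,\ 15/4,\ 6,\ 7,\ \dots,\ r-1).$$
Consequently,
$$S\le5g(9/4)+g(7/2)+\frac{g(6)}{1-g(1)}\le.8865+.0678+.0187<.974.\qquad∎$$
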